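# Every Continuous Function Has a Uniformly Convergent Adaptive Fourier Series

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive Fourier series is the orthogonal expansion of a $2\pi$-periodic function in a Takenaka-Malmquist system whose zeros may depend on the function. We show that for every continuous $f$ and every $0<\varepsilon\le 1/2$ there is one sequence of zeros for which all partial sums satisfy $\|f-f_N\|_\infty\le C\log(1/\varepsilon)\,E_{\lceil(1-\varepsilon)N\rceil}(f)$. Here $E_n(f)$ is the error of best trigonometric approximation and $C$ is absolute. Thus the series converges uniformly, and the factor $\log N$ in Lebesgue's inequality disappears. If $f\in H^\infty$ and the zeros may also depend on $N$, an adaptive sum of order at most $2N+1$ comes within the factor $2+2\pi$ of the best uniform rational approximation of degree $N$. Both results are existence theorems. Further, every integrable function has an adaptive Fourier series that converges almost everywhere. In contrast, adaptive sums that converge in $L^2$ to a real function with a jump always overshoot by a fixed proportion of the jump.

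**Keywords** Adaptive Fourier series · Takenaka-Malmquist basis · Uniform convergence · Lebesgue inequality · Infinite Hankel matrices · Gibbs phenomenon

**Mathematics Subject Classification** 42A20 · 42C10 · 41A20 · 30J10 · 47B35

## 1 Introduction

Classical Fourier series have three well-known defects, see [22]. The series of a continuous function can diverge at a point (du Bois-Reymond), the series of an integrable function can diverge everywhere (Kolmogorov), and the partial sums overshoot at a jump (Gibbs). We ask which of these defects remain when the basis is adapted to the function.

We first fix some notation. Let $\mathbb D$ be the open unit disk, and identify $\mathbb T=\mathbb R/2\pi\mathbb Z$ with its boundary by $z=e^{it}$. The norms $\|\cdot\|_p$ and the inner product refer to the measure $dt/2\pi$, and $H^p$ denotes the Hardy space. Put
$$b_0(z):=z,\qquad b_a(z):=\frac{\bar a}{|a|}\,\frac{a-z}{1-\bar az}\quad(0<|a|<1).$$
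Zeros $z_0,z_1,\ldots\in\mathbb D$ determine the Takenaka-Malmquist system
$$B_\ell(z):=\frac{\sqrt{1-|z_\ell|^2}}{1-\bar z_\ell z}\prod_{k=0}^{\ell-1}b_{z_k}(z),\qquad \ell\ge0 .$$
We always take $z_0=0$, and we allow the other zeros to approach the circle. The functions $1,B_\ell,\overline{B_\ell}$, $\ell\ge1$, are then orthonormal, and they are complete in $L^2$ exactly if $\sum(1-|z_\ell|)=\infty$. The *adaptive Fourier sum of order $N$* of $f\in L^1$ is
$$f_N:=\langle f,1\rangle+\sum_{\ell=1}^N\Big(\langle f,B_\ell\rangle B_\ell+\langle f,\overline{B_\ell}\rangle\overline{B_\ell}\Big).\tag{1.1}$$
For $f\in H^1$ the conjugate terms vanish. If all zeros are $0$, then $f_N$ is the classical Fourier sum.

Plonka and Pototskaia [18] used the theory of Adamjan, Arov and Krein (AAK) to bound the $L^2$ error of suitably adapted sums by singular values of a Hankel matrix. Their experiments also show small pointwise errors for continuous functions, and a persisting Gibbs phenomenon for the sawtooth function. These two observations are our starting point.

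Complete Takenaka-Malmquist expansions converge in $L^p$ for $1<p<\infty$, see [4,19]. Pointwise convergence for prescribed zeros has been studied since the work of Dzhrbashyan [7], see also [3,12]. The uniform convergence results known to us either require some smoothness or replace the partial sums by means of Fejér type [1]. Mnatsakanyan [13,14] obtained almost everywhere convergence for certain configurations of zeros from maximal inequalities in $L^p$ with $p>1$. Adaptive selection rules [5,20] have been analyzed in integral norms or for smooth functions. We are not aware of an earlier pointwise convergence theorem for the sums (1.1) that covers all continuous or all integrable functions.

Let $\mathcal T_n$ be the space of trigonometric polynomials of degree at most $n$, and let $E_n(f)$ be the uniform distance from $f$ to $\mathcal T_n$. Our main result, Theorem 3.3, gives for every $f\in C(\mathbb T)$ and $0<\varepsilon\le1/2$ a single sequence of zeros with
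$$\|f-f_N\|_\infty\le C\log(1/\varepsilon)\,E_{\lceil(1-\varepsilon)N\rceil}(f)\qquad\text{for all }N\ge0 .\tag{1.2}$$
This is the classical estimate for de la Vallée Poussin means, obtained here for the partial sums of an orthogonal series. At most a proportion $\varepsilon$ of the zeros differ from $0$. No fixed system has this property for all $f$, see Remark 2.1.

For $f\in H^\infty$ we can compare with rational functions, provided that the zeros are chosen anew for each order, as in [18]. Let $R_N(f)$ be the uniform distance from $f$ to the rational functions of degree at most $N$ without poles in $\overline{\mathbb D}$. Theorem 4.3 gives a sum of order $n\le2N+1$ with
$$\|f-f_n\|_\infty\le(2+2\pi)R_N(f).\tag{1.3}$$
It also shows that the $L^2$ rate $N^{-\alpha}$ of [18, Theorem 3.5] can be attained in the uniform norm when $\alpha>1$.

Theorem 5.2 provides an almost everywhere convergent adaptive series for every $f\in L^1$. Finally, Theorem 6.1 shows that no choice of zeros giving $L^2$ convergence avoids the Gibbs phenomenon. Adaptivity therefore removes the first two defects and not the third.

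The closest relative of (1.2) is the Pál-Bohr theorem, by which a change of variable makes the Fourier series of a continuous function converge uniformly. Kozma and Olevskiĭ [11] achieved this with an absolutely continuous homeomorphism. From their proof, which builds on an argument of Kashin, we take the idea of making random choices block by block, from fine to coarse scales. In our setting the function and the measure stay fixed, and the blocks interact because each zero changes the phase on the whole circle. The proof of (1.3) applies the Borsuk-Ulam theorem to Blaschke products, as Fisher and Micchelli [8] did for $n$-widths. Our nodes, however, move with the unknown product.

Section 2 collects standard formulas. Sections 3 and 4 contain the proofs of (1.2) and (1.3). Integrable functions are treated in Sect. 5 and jumps in Sect. 6. These four sections are independent of each other.

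## 2 Adaptive Fourier Sums and Their Kernels

We recall some standard facts, see [7,16,21]. Let $P_+$ be the Riesz projection onto the frequencies $k\ge0$, and let $P_-:=\mathrm{Id}-P_+$. For a Blaschke product $\Psi$ with zeros $a_1,\dots,a_n$ we have
$$\mathcal K_\Psi:=H^2\ominus\Psi H^2=\Big\{p\Big/\prod_{k=1}^n(1-\bar a_kz):\ \deg p\le n-1\Big\}.$$
This space has the reproducing kernel $(1-\overline{\Psi(w)}\Psi(z))/(1-\bar wz)$. The phase derivative of a single factor is the Poisson kernel,
$$\frac d{dt}\arg b_a(e^{it})=\mathcal P_a(t):=\frac{1-|a|^2}{|e^{it}-a|^2}.\tag{2.1}$$

Put $\Theta_N:=\prod_{k=1}^Nb_{z_k}$ and $Q_N:=\prod_{k=1}^N(1-\bar z_kz)$. Then $B_0,\dots,B_N$ is an orthonormal basis of $\mathcal K_{z\Theta_N}$, and $f\mapsto f_N$ is the orthogonal projection onto
$$V_N:=\{T/|Q_N|^2:\ T\in\mathcal T_N\}.\tag{2.2}$$
In particular $\Theta_NV_N\subset H^\infty$. If $\nu$ of the zeros $z_1,\dots,z_N$ vanish, then $\mathcal T_\nu\subset V_N$.

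The kernel of this projection is twice the real part of the reproducing kernel of $\mathcal K_{z\Theta_N}$, minus one. Hence
$$f_N(t)=\frac1{2\pi}\int_{\mathbb T}f(s)D_N(t,s)\,ds,\qquad D_N(t,s)=\operatorname{Im}\Big[\Big(\cot\frac{t-s}2+i\Big)\Theta_N(e^{it})\overline{\Theta_N(e^{is})}\Big].\tag{2.3}$$
We also use the remainder formula
$$P_+f-\sum_{\ell=0}^N\langle f,B_\ell\rangle B_\ell=z\Theta_N\,P_+\big(\overline{z\Theta_N}f\big).\tag{2.4}$$
It is clear for $f\in L^2$. It holds almost everywhere for $f\in L^1$, since $P_+$ is of weak type $(1,1)$.

**Remark 2.1** The zeros in (1.2) must depend on $f$. For a complete system, $\Theta_N^2\to0$ weakly in $L^2$. Using $|\sin x|\ge(1-\cos2x)/2$ in (2.3), we find
$$\liminf_{N\to\infty}\int_{\mathbb T}|D_N(0,s)|\,ds\ge\int_\delta^\pi\frac{ds}{\sin(s/2)}\qquad\text{for every }\delta>0 .$$
By the Banach-Steinhaus theorem, $f_N(0)$ is unbounded for some continuous $f$.

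## 3 Uniform Convergence for Continuous Functions

By (2.3), we need zeros for which $g\overline{\Theta_N}$ has small means over all arcs much longer than $1/N$, where $g$ is an error of best approximation. This has to hold for all $N$ at once.

Let $F=(F_\alpha)$ be a finite family of bounded measurable functions on $\mathbb T$, and let $\|\cdot\|$ be the $\ell^{42}$ norm with respect to $\alpha$. For $0<\delta\le2\pi$ define
$$[F]_\delta:=\frac1\delta\sup_{|I|\le\delta}\Big\|\int_IF(s)\,ds\Big\|,$$
where $I$ runs through arcs. Let $\phi$ be a scalar $C^1$ function on an arc $J$, with total variation $\operatorname{Var}_J\phi$. Integration by parts, starting from a point where $|\phi|$ is smallest, gives
$$\Big\|\int_JF\phi\Big\|\le\delta[F]_\delta\Big(\min_J|\phi|+\operatorname{Var}_J\phi\Big)\qquad\text{if }|J|\le\delta .\tag{3.1}$$
Cutting a longer arc into pieces of length between $\delta/2$ and $\delta$, we get
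$$\Big\|\int_JF\phi\Big\|\le[F]_\delta\Big(2\int_J|\phi|+\delta\operatorname{Var}_J\phi\Big)\qquad\text{if }|J|\ge\delta .\tag{3.2}$$

### 3.1 One Level of Zeros

For a large integer $K$ and $j\ge0$ put
$$M:=K^{11},\qquad L:=K^{21},\qquad\delta_j:=2\pi L^{-j},\qquad y_j:=K^{-10}\delta_j .$$
The *cells* of level $j$ are the arcs $[k\delta_j,(k+1)\delta_j]$, $0\le k<L^j$. A *product of level $j$* is a product of $ML^j$ factors $b_a$, where each cell $I$ contributes $M$ zeros $a=(1-y_j)e^{i\theta}$ with $\theta\in I$.

**Lemma 3.1** *There are absolute constants $C_0$ and $K_0$ with the following property. For $K\ge K_0$, $j\ge0$ and every finite family $F$, there is a product $\beta$ of level $j$ such that*
$$[F\bar\beta]_{\delta_j}\le\frac{C_0}K\,[F]_{\delta_{j+1}} .$$

**Proof** In this proof $C$ does not depend on $K$. Write $\delta=\delta_j$, $\delta'=\delta_{j+1}$ and $y=y_j$. Then
$$M\delta'=y,\qquad My=K\delta .$$
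We may assume $[F]_{\delta'}=1$, and we apply (3.1) and (3.2) at the scale $\delta'$.

Let $a=(1-y)e^{i\theta}$, and let $d$ be the distance from $s$ to $\theta$ on $\mathbb T$. Then
$$|1-b_a(e^{is})|=\frac{y\,|1+e^{i(s-\theta)}|}{|e^{is}-a|}\le\frac{Cy}{y+d},\qquad\mathcal P_a(s)\le\frac{Cy}{(y+d)^2}.\tag{3.3}$$
Moreover, $|1-b_a(e^{is})|\ge1/2$ if $d\le y$.

1\. Fix a cell $I$. Choose the arguments of its $M$ zeros independently and uniformly in $I$, and let $\beta_I$ be the product of the corresponding factors. For $s\in I$ and one of these zeros $a$, the variable $X=1-b_a(e^{is})$ satisfies
$$\mathbb E|X|^2\ge\frac y{4\delta},\qquad\mathbb E|X|\le C\frac y\delta\log K .$$
Since $|b_a|=1$, it follows for large $K$ that
$$|\mathbb E\,b_a(e^{is})|^2=1-\mathbb E|X|^2+|\mathbb EX|^2\le1-\frac y{8\delta}.$$
By independence, $|\mathbb E\beta_I|\le e^{-K/16}$ on $I$.

Divide $I$ into $K^3$ equal blocks $J$, and put $Z_J:=\int_JF\bar\beta_I$. As $\operatorname{Var}_{\mathbb T}\beta_I=2\pi M$, inequality (3.2) gives
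$$\|\mathbb EZ_J\|\le2|J|e^{-K/16}+2\pi y .$$
Moving one zero changes $\beta_I$ by a function $\phi$ with $\int_I|\phi|\le Cy\log K$ and $\operatorname{Var}_I\phi\le4\pi M$. By (3.2), it changes $Z_J$ by at most $Cy\log K$ in norm.

Now reveal the zeros one at a time. This writes $Z_J-\mathbb EZ_J$ as a sum of $M$ martingale differences $\Delta_k$ with $\|\Delta_k\|\le Cy\log K$. In $\ell^p$, $p\ge2$, martingale differences satisfy $\mathbb E\|\sum\Delta_k\|^2\le(p-1)\sum\mathbb E\|\Delta_k\|^2$, because the second derivative of $t\mapsto\|x+th\|^2$ is at most $2(p-1)\|h\|^2$, see [17]. Hence
$$\mathbb E\|Z_J-\mathbb EZ_J\|\le C\sqrt M\,y\log K=C\delta K^{-9/2}\log K .$$
Summing over the $K^3$ blocks, we see that the zeros of $I$ can be chosen with
$$\sum_{J\subset I}\|Z_J\|\le C\delta/K .\tag{3.4}$$

2\. Make such a choice in every cell, and put $\beta:=\prod_I\beta_I$. We show that the other cells do not destroy (3.4). Fix $I$ and write $\beta=\beta_I\gamma$.

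A zero from an adjacent cell contributes at most $2\pi$ to $\operatorname{Var}_I\gamma$. A zero at distance at least $k\delta$ from $I$ contributes at most $Cy/(k^2\delta)$. Thus $\operatorname{Var}_I\gamma\le CM$.

If a block $J$ has distance $k|J|$, $k\ge1$, from the nearer end of $I$, then (2.1) and (3.3) give
$$\operatorname{Var}_J\gamma\le|J|\,\frac{CMy}{(k|J|)^2}=\frac{CK^4}{k^2}.$$
The oscillation $\omega_J$ of $\gamma$ on any block is also at most $2$. Therefore $\sum_{J\subset I}\omega_J\le CK^2$.

On each block, subtract from $\gamma$ one of its values and apply (3.2) to the difference. We obtain
$$\sum_{J\subset I}\Big\|\int_JF\bar\beta\Big\|\le\sum_{J\subset I}\big(\|Z_J\|+2|J|\omega_J\big)+\delta'\big(2\operatorname{Var}_I\beta_I+\operatorname{Var}_I\gamma\big)\le\frac{C\delta}K .$$
By (3.1) or (3.2), the integral of $F\bar\beta$ over a subarc of a block has norm at most $2|J|+CM\delta'\le C\delta/K$. So the integral over any subarc of a cell has norm at most $C\delta/K$. An arc of length at most $\delta$ consists of at most two such subarcs. $\square$

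From now on we fix $K\ge K_0$ so large that
$$2(1+2\pi)C_0K^{-1/2}\le1/2 .\tag{3.5}$$
Constants may now depend on this $K$ and are still absolute. Let $\gamma$ be any subproduct of a product of level $j$, and let $d$ be the distance from $s$ to the arguments of its zeros. Summing (3.3) over the cells yields
$$\Big|\frac d{ds}\gamma(e^{is})\Big|\le\frac C{\delta_j+d}.\tag{3.6}$$

### 3.2 All Levels and All Frequencies

The gain in Lemma 3.1 does not depend on the size of the family. It exceeds the cost $L^{1/42}=K^{1/2}$ of replacing each member by $L$ modulated copies. This allows us to iterate.

**Lemma 3.2** *For each $j\ge0$ let $\mathcal A_j$ be a family of at most $m$ measurable functions bounded by $1$. Then there are products $\beta_j$ of level $j$, $j\ge0$, such that*
$$\Big[G\,e^{-i\lambda s}\,\overline{\beta_0\cdots\beta_{j-1}\beta_j^{\,\iota}}\Big]_{\delta_l}\le Cm\,2^{-(j-l)}$$
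*for all $0\le l\le j$, $G\in\mathcal A_j$, $\iota\in\{0,1\}$ and all integers $0\le\lambda<L^j$.*

**Proof** Fix $n$. We construct $\beta_l$ and families $\mathcal F_l$ for $l=n,n-1,\dots,0$, starting from the empty family $\mathcal F_{n+1}$. Given $\mathcal F_{l+1}$, let
$$\mathcal G_l:=\big(2Fe^{-ikL^ls}:\ F\in\mathcal F_{l+1},\ 0\le k<L\big).$$
Each exponential has variation at most $2\pi$ on an arc of length $\delta_{l+1}$. By (3.1),
$$[\mathcal G_l]_{\delta_{l+1}}\le2(1+2\pi)K^{1/2}\,[\mathcal F_{l+1}]_{\delta_{l+1}} .$$
Choose $\beta_l$ for $\mathcal G_l$ by Lemma 3.1. Let $\mathcal F_l$ consist of the three families $\mathcal G_l\bar\beta_l$, $\mathcal A_l$ and $\mathcal A_l\bar\beta_l$. By (3.5),
$$[\mathcal F_l]_{\delta_l}\le\tfrac12[\mathcal F_{l+1}]_{\delta_{l+1}}+2m,$$
so $[\mathcal F_l]_{\delta_l}\le4m$ for all $l$. Looking at single members of $\mathcal F_l$, we find
$$\Big[G\,e^{-i\lambda's}\,\overline{\beta_l\cdots\beta_{j-1}\beta_j^{\,\iota}}\Big]_{\delta_l}\le4m\,2^{-(j-l)}\tag{3.7}$$
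for $l\le j\le n$, $G\in\mathcal A_j$, $\iota\in\{0,1\}$ and every multiple $\lambda'$ of $L^l$ in $[0,L^j)$.

The configurations of zeros of a given level form a compact set, and each inequality (3.7) is a closed condition on finitely many levels. A diagonal argument for $n\to\infty$ gives one sequence $(\beta_j)$ for which (3.7) holds for all $j$.

Given $\lambda$, put $\lambda':=L^l\lfloor\lambda/L^l\rfloor$. By (3.6), the derivative of the missing factor $e^{-i(\lambda-\lambda')s}\,\overline{\beta_0\cdots\beta_{l-1}}$ is bounded by $CL^l$. The assertion follows from (3.1). $\square$

### 3.3 The Lebesgue Inequality Without the Factor $\log N$

**Theorem 3.3** *There is an absolute constant $C$ with the following property. For every $f\in C(\mathbb T)$ and $0<\varepsilon\le1/2$ there is a complete Takenaka-Malmquist system such that, for every $N\ge0$, at most $\varepsilon N$ of the zeros $z_1,\dots,z_N$ differ from $0$ and*
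$$\|f-f_N\|_\infty\le C\log(1/\varepsilon)\,E_{\lceil(1-\varepsilon)N\rceil}(f).$$
*In particular, the adaptive Fourier series of $f$ converges uniformly to $f$.*

**Proof** 1. We first choose the zeros. Put $q:=\lceil2/\varepsilon\rceil$. For $\mu\ge0$ let $T_\mu\in\mathcal T_\mu$ be a best approximation of $f$, and write
$$f-T_\mu=E_\mu(f)\,(g_{\mu,1}+ig_{\mu,2})$$
with real functions bounded by $1$. Put $h_j:=\max(1,L^{j-1})$. Let $\mathcal A_j$ consist of the functions $g_{\mu,1}e^{-i\mu s}$ and $g_{\mu,2}e^{-i\mu s}$, where $\mu$ runs through the multiples of $h_j$ in $[0,2qML^j]$. Each family has at most $Cq$ members. Take $(\beta_j)$ from Lemma 3.2.

List the zeros of $\beta_0$, then those of $\beta_1$, and so on, ordering each level by increasing argument in $[0,2\pi]$. Let $z_q,z_{2q},z_{3q},\dots$ be this list, and let all other $z_k$ be $0$. The system is complete, and at most $N/q$ of $z_1,\dots,z_N$ are nonzero.

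2\. Let $n_j:=M(L^j-1)/(L-1)$ be the number of zeros of levels below $j$. Fix $N$, and define $j$, $\nu$ and $\mu$ by
$$n_j\le\lfloor N/q\rfloor<n_{j+1},\qquad\nu:=N-\lfloor N/q\rfloor,\qquad\mu:=h_j\lfloor\nu/h_j\rfloor .$$
Then $N\le2qML^j$ and $0\le\nu-\mu\le h_j-1\le n_j\le N/q$. In particular $\mu\ge(1-\varepsilon)N$ and $\nu-\mu<L^j$.

Since $T_\mu\in\mathcal T_\nu\subset V_N$, we have $f-f_N=(f-T_\mu)-(f-T_\mu)_N$. It therefore suffices to prove
$$\|g_N\|_\infty\le C\log q\qquad\text{for }g=g_{\mu,1}\text{ and }g=g_{\mu,2}.\tag{3.8}$$

3\. We have $\Theta_N=z^\nu\beta_0\cdots\beta_{j-1}\gamma$, where $\beta_j=\gamma\tilde\gamma$. For some $x\in[0,2\pi]$, the zeros of $\gamma$ have arguments in $[0,x]$ and those of $\tilde\gamma$ have arguments in $[x,2\pi]$.

Write $\gamma=\beta_j^{\,\iota}\phi$, with $\iota=1$, $\phi=1/\tilde\gamma$ on $[0,x]$ and $\iota=0$, $\phi=\gamma$ on $[x,2\pi]$. On both arcs (3.6) gives
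$$\Big|\frac{d\phi}{ds}\Big|\le\frac C{\delta_j+\operatorname{dist}(s,\{0,x\})}.$$
An arc of length at most $\delta_l$, $l\le j$, is cut by $0$ and $x$ into at most three pieces. On each piece $\phi$ has variation at most $C(1+j-l)$. Apply (3.1) and Lemma 3.2 with $G=ge^{-i\mu s}$ and $\lambda=\nu-\mu$. Together with $|g|\le1$, this gives
$$[g\overline{\Theta_N}]_{\delta_l}\le\min\big(1,\ Cq(1+j-l)2^{-(j-l)}\big),\qquad0\le l\le j .\tag{3.9}$$

4\. Fix $t$ and split the integral (2.3) for $g_N(t)$. The phase derivative of $\Theta_N$ is at most $CqL^j$, so
$$|D_N(t,s)|\le C\min\big(qL^j,|t-s|^{-1}\big)\qquad\text{for }|t-s|\le\pi .$$
Hence the part $|t-s|\le\delta_{j+1}$ contributes at most $C\log q$.

For $0\le l\le j$, the set $\delta_{l+1}\le|t-s|\le\min(\delta_l,\pi)$ consists of two arcs of length at most $\delta_l$. On each of them the modulus and the variation of $\cot\frac{t-s}2+i$ are at most $C/\delta_l$. Since $g$ is real, (3.1) bounds their contribution by $C[g\overline{\Theta_N}]_{\delta_l}$. By (3.9),
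$$|g_N(t)|\le C\log q+C\sum_{k\ge0}\min\big(1,Cq(1+k)2^{-k}\big)\le C\log q .$$
This is (3.8). $\square$

**Remark 3.4** Take $\varepsilon=1/2$. By Jackson's theorem, $\|f-f_N\|_\infty\le C\omega(f,1/N)$, where $\omega$ is the modulus of continuity. For classical Fourier sums an additional factor $\log N$ is needed, even on Hölder classes.

## 4 Comparison with Best Rational Approximation

In this section $f\in H^2$, and the zeros may depend on the order. Blaschke products may carry any constant factor of modulus one. By (2.4),
$$|f-f_n|=\big|P_+(\overline{z\Theta_n}f)\big|\qquad\text{on }\mathbb T .\tag{4.1}$$
We start from the poles of a good rational approximation and add zeros that make the right side uniformly small.

### 4.1 Hankel Matrices and the Borsuk-Ulam Theorem

For a sequence $\mathbf d=(d_k)_{k\ge0}$ let $\Gamma_{\mathbf d}:=(d_{j+k})_{j,k\ge0}$, with singular values $\sigma_0(\Gamma_{\mathbf d})\ge\sigma_1(\Gamma_{\mathbf d})\ge\cdots$. The following estimate is well known, cf. [16, Chap. 6]. We include the proof to fix the constant.

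**Lemma 4.1** *If $\Gamma_{\mathbf d}$ is of trace class, then $\sum_{k\ge0}d_kz^{k+1}$ is absolutely continuous on $\mathbb T$, with variation at most $2\pi\sum_k\sigma_k(\Gamma_{\mathbf d})$.*

**Proof** Write $\Gamma_{\mathbf d}=\sum_l\sigma_lu_lv_l^T$ with unit vectors $u_l,v_l$, regarded as elements of $H^2$. The derivative of the given function is $\sum_{j,k}d_{j+k}z^{j+k}=\sum_l\sigma_lu_l(z)v_l(z)$. Its $H^1$ norm is at most $\sum_l\sigma_l$. $\square$

**Lemma 4.2** *Let $g\in H^2$, $m\ge1$ and $A,\Lambda\ge0$. Suppose that for every Blaschke product $\beta$ of degree at most $m$ we can write $P_+(\bar\beta g)=u+v$, where $\|u\|_\infty\le A$ and $v$ is absolutely continuous with $\operatorname{Var}_{\mathbb T}v\le\Lambda$. Then one of these products satisfies*
$$\|P_+(\bar\beta g)\|_\infty\le2A+\frac\Lambda{2m}.$$

**Proof** 1. Let $\Sigma$ be the unit sphere in the space of complex polynomials of degree at most $m$. It has real dimension $2m+1$. For $p\in\Sigma$ let $O_p$ be the unique polynomial of degree at most $m$ that has no zeros in $\mathbb D$ and satisfies $O_p(0)>0$ and $|O_p|=|p|$ on $\mathbb T$. By uniqueness and Hurwitz's theorem, $O_p$ depends continuously on $p$.

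The quotient $\beta_p:=p/O_p$ is a Blaschke product of degree at most $m$, and $\beta_{-p}=-\beta_p$. If $p_k\to p$, then $\beta_{p_k}\to\beta_p$ at all but finitely many points of $\mathbb T$. Hence $h_p:=P_+(\bar\beta_pg)$ is an odd continuous map from $\Sigma$ to $H^2$.

2\. Fix $0<\rho<1$ and $\eta>0$, and put $H_p(t):=h_p(\rho e^{it})$. This is an odd continuous map into $C(\mathbb T)$. For a given $p$, decompose $h_p=u+v$, and let $w$ be $\eta$ plus the Poisson integral of $|dv/dt|$ at radius $\rho$. Then $w$ is continuous and positive, $\int_0^{2\pi}w\le\Lambda+2\pi\eta$, and
$$|H_{p'}(t)-H_{p'}(s)|\le2A+\eta+\int_s^tw\qquad(s<t)\tag{4.2}$$
for all $p'$ close enough to $p$ or to $-p$.

These conditions are convex in $w$. A finite partition of unity on $\Sigma/\{\pm1\}$ therefore yields positive continuous functions $w_p=w_{-p}$ that depend continuously on $p$, have integral at most $\Lambda+2\pi\eta$, and satisfy (4.2) with $p'=p$.

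3\. Define nodes $t_k(p)$ by
$$\int_0^{t_k(p)}w_p=\frac km\int_0^{2\pi}w_p,\qquad k=0,\dots,m-1 .$$
They are even and continuous in $p$. So $p\mapsto\big(H_p(t_k(p))\big)_{k=0}^{m-1}$ is an odd continuous map from $\Sigma$ to $\mathbb R^{2m}$. By the Borsuk-Ulam theorem it vanishes at some $p$. Every point of $\mathbb T$ is joined to a node by an arc carrying at most the fraction $1/(2m)$ of the mass of $w_p$. By (4.2) and the maximum principle,
$$|h_p(z)|\le2A+\eta+\frac{\Lambda+2\pi\eta}{2m},\qquad|z|\le\rho .$$
Let $\rho\to1$ and $\eta\to0$, and pass to a convergent subsequence of the points $p$. Its limit gives the required product. $\square$

### 4.2 Decay of the Uniform Error

**Theorem 4.3** *Let $N\ge0$ and $m\ge1$.*

1. *For every $f\in H^\infty$ there are $n\le N+m$ and zeros $z_1,\dots,z_n$ such that*
$$\|f-f_n\|_\infty\le\Big(2+\pi\,\frac{N+m+1}m\Big)R_N(f).$$
2. *Let $f=\sum_{k\ge0}c_kz^k$, and let the singular values $\sigma_k=\sigma_k(\Gamma_{\mathbf c})$ be summable. Then there are $n\le N+m$ and zeros $z_1,\dots,z_n$ such that*
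$$\|f-f_n\|_\infty\le\frac\pi m\Big(N\sigma_N+\sum_{k\ge N}\sigma_k\Big).$$

**Proof** Let $r$ be rational of degree at most $N$ without poles in $\overline{\mathbb D}$. Choose $z_1,\dots,z_N$ such that $r\in\mathcal K_{z\Theta_N}$, and put $g:=P_+(\overline{z\Theta_N}f)$. For a Blaschke product $\beta$ of degree at most $m$ and $\Psi:=z\Theta_N\beta$ we have
$$P_+(\bar\beta g)=P_+(\bar\Psi f)=P_+\big(\bar\Psi(f-r)\big).$$
By (4.1), this function has the same modulus as $f-f_n$ if the zeros of $\beta$ are appended to $z_1,\dots,z_N$. It remains to choose $r$ and to check the hypothesis of Lemma 4.2.

1\. Take $r$ with $\|f-r\|_\infty=R_N(f)$, which exists by Montel's theorem. Put $\psi:=\bar\Psi(f-r)$, so that $P_+(\bar\beta g)=\psi-P_-\psi$. The Hankel operator $h\mapsto P_-(\psi h)$ on $H^2$ has norm at most $R_N(f)$. It vanishes on $\Psi H^2$, so its rank is at most $N+m+1$. Its matrix is $\Gamma_{\mathbf d}$, where $P_-\psi=\sum_{k\ge0}d_k\bar z^{k+1}$. By Lemma 4.1 we may take $A=R_N(f)$ and $\Lambda=2\pi(N+m+1)R_N(f)$.

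2\. By the AAK theorem [2] there is a Hankel matrix $\Gamma_{\tilde{\mathbf c}}$ of rank at most $N$ with $\|\Gamma_{\mathbf c}-\Gamma_{\tilde{\mathbf c}}\|=\sigma_N$. By Kronecker's theorem, $r:=\sum\tilde c_kz^k$ is rational of degree at most $N$ without poles in $\overline{\mathbb D}$.

Write $P_+(\bar\Psi f)=\sum d_kz^k$. Let $U$ be the lower triangular Toeplitz matrix formed by the conjugated Taylor coefficients of $\Psi$. It is an isometry, and
$$\Gamma_{\mathbf d}=\Gamma_{\mathbf c}U=(\Gamma_{\mathbf c}-\Gamma_{\tilde{\mathbf c}})U .$$
Hence $\sigma_k(\Gamma_{\mathbf d})\le\min(\sigma_k,\sigma_N)$. Apply Lemma 4.1 to $\Gamma_{\mathbf d}$ with its first row deleted. It shows that we may take $A=0$ and $\Lambda=2\pi\sum_k\min(\sigma_k,\sigma_N)$. $\square$

**Remark 4.4**

1. The choice $m=N+1$ in part 1 gives (1.3).
2. If $\sigma_k=\mathcal O(k^{-\alpha})$ with $\alpha>1$, then part 2 with $m=N$ gives the uniform error $\mathcal O(N^{-\alpha})$. This covers the functions of [18, Theorem 3.5] with $\alpha>1$. The restriction is necessary, since for $\alpha\le1$ the coefficients $c_k=(k+2)^{-1}\log^{-\alpha}(k+2)$ define an unbounded function.
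3. For rational approximants that need not be orthogonal projections, uniform estimates by singular values and by the variation are known, see Glover [9] and Pekarskii [15]. Theorem 4.3 shows that the Fourier sums themselves achieve such bounds.

## 5 Almost Everywhere Convergence for Integrable Functions

We use blocks of equally spaced zeros on a circle, as in the wavelet-type systems of [14], and let their sizes depend on $f$. For $n\ge1$ put
$$a_l:=4^{-1/n}e^{2\pi il/n},\qquad\gamma_k:=\prod_{l=1}^kb_{a_l}\quad(0\le k\le n),\qquad\text{so that}\quad\gamma_n=\frac{1/4-z^n}{1-z^n/4}.\tag{5.1}$$

We need a standard result of Calderón-Zygmund theory, see [10, Sects. 5.3 and 5.4]. Suppose that a kernel $\Omega$ on $\mathbb R\setminus\{0\}$ satisfies $|\Omega(v)|\le C/|v|$, $|\Omega'(v)|\le C/v^2$ and $|\int_{a<|v|<b}\Omega|\le C$ for all $0<a<b$. Then
$$u\mapsto\sup_{0<a<b}\Big|\int_{a<|s-t|<b}\Omega(s-t)u(s)\,ds\Big|$$
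is of weak type $(1,1)$. This applies to $1/v$ and, for real $\tau\ne0$, to the one-sided kernels $|v|^{-1-i\tau}\mathbf 1_{\pm v>0}$. We call the resulting operators $H^*$ and $T_\pm^*$, and write $\mathcal M$ for the Hardy-Littlewood maximal operator. Functions on $[0,2\pi]$ are extended by zero.

**Lemma 5.1** *For $0<\delta<1$, $u\in L^1$ and $\lambda>0$,*
$$\Big|\Big\{t\in[2\delta,2\pi-2\delta]:\ \max_{0\le k\le n}|P_+(u\bar\gamma_k)(t)|>\lambda\Big\}\Big|\le C_\delta\,\frac{\|u\|_1}\lambda,$$
*where $C_\delta$ does not depend on $n$.*

**Proof** All constants may depend on $\delta$. Put $\tau:=(\log4)/\pi$ and $x:=2\pi k/n$, and let $s\in[\delta,2\pi-\delta]$. If $v:=s-2\pi l/n$ satisfies $|v|\ge1/n$, then
$$\mathcal P_{a_l}(s)=\frac{\sinh(\pi\tau/n)}{\cosh(\pi\tau/n)-\cos v}=\frac{2\pi}n\,\frac\tau{v^2}+\mathcal O\Big(\frac1{n^3v^4}+\frac1n\Big).$$
Write $\gamma_k=e^{i\psi}$ for $s>x$ and $\gamma_k=\gamma_ne^{i\psi}$ for $s<x$. By (2.1), $\psi'$ equals $\sum_{l\le k}\mathcal P_{a_l}$ in the first case and $-\sum_{l>k}\mathcal P_{a_l}$ in the second. Comparing these sums with integrals, we get in both cases
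$$\psi'(s)=\frac\tau{s-x}+\mathcal O\Big(1+\frac1{n(s-x)^2}\Big),\qquad|s-x|\ge\frac1n .\tag{5.2}$$

For almost every $t\in[2\delta,2\pi-2\delta]$,
$$|P_+(u\bar\gamma_k)(t)|\le|u(t)|+C\|u\|_1+C\Big|\,\mathrm{p.v.}\!\int_{|s-t|<\delta}\frac{u(s)\overline{\gamma_k(e^{is})}}{s-t}\,ds\Big| .$$
Put $d:=\max(|t-x|,2/n)$, and split the last integral into three parts.

First let $|s-t|<d/2$. On this interval either $\gamma_k$ or $\gamma_k/\gamma_n$ equals a unimodular constant up to an error $\mathcal O(|s-t|/d)$. If $d=2/n$, this follows from $|\gamma_k'|\le|\gamma_n'|\le5n/3$ on $\mathbb T$. Otherwise it follows from (5.2). This part is therefore at most $H^*u+H^*(u\bar\gamma_n)+C\mathcal Mu$, evaluated at $t$.

The part $d/2\le|s-t|\le2d$ is at most $C\mathcal Mu(t)$.

Finally let $2d<|s-t|<\delta$. Here (5.2) gives $\psi'(s)=\tau/(s-t)+\mathcal O(1+d/(s-t)^2)$. On each of the two intervals we obtain
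$$\psi(s)=\text{const}+\tau\log|s-t|+\mathcal O\big(|s-t|+d/|s-t|\big).$$
The right interval lies to the right of $x$, and the left one to its left. So this part is at most $T_+^*u+T_-^*(u\bar\gamma_n)+C\|u\|_1+C\mathcal Mu$.

None of these bounds depends on $k$, and all are of weak type $(1,1)$. $\square$

**Theorem 5.2** *For every $f\in L^1(\mathbb T)$ there is a complete Takenaka-Malmquist system such that $f_N\to f$ almost everywhere.*

**Proof** Let $f$ be real first. Put $N_0:=0$ and $u_0:=\bar zf$. Suppose that $z_1,\dots,z_{N_j}$ and $u_j\in L^1$ have been chosen, and that $\overline{z\Theta_{N_j}}f-u_j$ is a bounded function with only negative frequencies.

Take a trigonometric polynomial $T$ with $\|u_j-T\|_1\le\|u_j\|_1/5$, and an integer $n>\deg T$, $n\ge1$. Append the $n$ zeros (5.1), and put
$$N_{j+1}:=N_j+n,\qquad u_{j+1}:=T/4+(u_j-T)\bar\gamma_n .$$
The difference $u_j\bar\gamma_n-u_{j+1}=T(\bar\gamma_n-1/4)$ is bounded and has only negative frequencies, so the induction continues. Moreover,
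$$\|u_{j+1}\|_1\le\Big(\frac14\cdot\frac65+\frac15\Big)\|u_j\|_1=\frac12\|u_j\|_1 .$$
Each block adds at least $3/4$ to $\sum(1-|z_k|)$, so the system is complete.

Since $f$ is real, $f-f_N$ is twice the real part of (2.4). Hence
$$\max_{N_j\le N\le N_{j+1}}|f-f_N|\le2\max_{0\le k\le n}|P_+(u_j\bar\gamma_k)|\qquad\text{almost everywhere}.$$
Apply Lemma 5.1 with $\lambda=2^{-j/2}$. The Borel-Cantelli lemma gives convergence almost everywhere on $[2\delta,2\pi-2\delta]$, and $\delta$ is arbitrary.

For complex $f$, treat the real and imaginary parts simultaneously, taking $n$ larger than both degrees at each step. $\square$

## 6 The Gibbs Phenomenon

The overshoot at a jump can be suppressed by methods that include singular terms, see e.g. [6]. We now show that it cannot be suppressed by the choice of zeros. In particular, its occurrence in [18, Example 3] is not caused by the algorithm used there.

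**Theorem 6.1** *There is an absolute constant $\kappa>0$ with the following property. Let $f\in L^2$ be real, with finite one-sided limits $f(t_0+)\ne f(t_0-)$. Let $r_1,r_2,\dots$ be adaptive Fourier sums of $f$, each with its own order and zeros, such that $\|f-r_n\|_2\to0$. Then for every $\delta>0$,*
$$\liminf_{n\to\infty}\ \max_{|t-t_0|\le\delta}\Big|r_n(t)-\frac{f(t_0+)+f(t_0-)}2\Big|\ge(1+\kappa)\,\frac{|f(t_0+)-f(t_0-)|}2 .$$

**Proof** We may assume $t_0=0$ and $f(0\pm)=\pm1$. Suppose that the assertion fails for some $0<\kappa\le1$. After decreasing $\delta$ and passing to a subsequence, we have $\delta\le1$ and
$$|r_n(t)|\le1+\kappa,\qquad|f(t)-\operatorname{sgn}t|\le\kappa\qquad(0<|t|\le\delta).\tag{6.1}$$
We shall derive an absolute lower bound for $\kappa$.

For $0\le\xi<1$ let $\|\cdot\|_{(\xi)}$ be the norm of $L^2(\mathcal P_\xi\,dt/2\pi)$. Put $h_n:=f-r_n$. For fixed $n$, the quantity $\|h_n\|_{(\xi)}^2$ is continuous in $\xi$ and tends to $1+r_n(0)^2\ge1$ as $\xi\to1$. For large $n$ there is thus a smallest $x=x_n$ with
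$$\|h_n\|_{(x)}=1/2 .$$
Since $\|h_n\|_2\to0$, we have $x_n\to1$.

We drop the index $n$, and write $N$ and $\Theta=\Theta_N$ for the order and the product belonging to $r$. Put $y:=1-x$ and $x':=1-Ay$, with an absolute constant $A>1$ to be fixed in step 2. Since $\|r\|_2\le\|f\|_2$, the set $\delta<|t|\le\pi$ contributes only $o(1)$ to the norms of $f$ and $r$ at $x$ and $x'$.

1\. We show that $|\Theta|$ stays away from $1$ at $\xi\in\{x,x'\}$. We have $\inf_c\|f-c\|_{(\xi)}=1+o(1)$ and $\|h\|_{(\xi)}\le1/2$, so
$$\inf_{c\in\mathbb R}\|r-c\|_{(\xi)}\ge1/2-o(1).$$
Multiply $\Theta$ by a unimodular constant such that $\Theta(\xi)\ge0$. The function $\psi:=\Theta r$ lies in $H^\infty$. Therefore $\|\operatorname{Re}\psi-c\|_{(\xi)}\le\|\operatorname{Im}\psi\|_{(\xi)}$ for $c=\operatorname{Re}\psi(\xi)$. As $r$ is real and $|r|\le2$ on $[-\delta,\delta]$,
$$\|r-c\|_{(\xi)}\le2\|r(1-\Theta)\|_{(\xi)}\le4\sqrt{2(1-|\Theta(\xi)|)}+o(1).$$
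Hence $1-|\Theta(\xi)|\ge1/128-o(1)$. Put $c_0:=10^{-3}$ and
$$\lambda_k(\xi):=1-|b_{z_k}(\xi)|^2=\frac{(1-|z_k|^2)(1-\xi^2)}{|1-\bar z_k\xi|^2}.$$
For large $n$ we obtain
$$\sum_{k=1}^N\lambda_k(\xi)\ge1-|\Theta(\xi)|^2\ge4c_0,\qquad\xi\in\{x,x'\}.\tag{6.2}$$

2\. We split $\Theta$ into two factors that both stay away from modulus $1$ at $x$. The inequality $\lambda_k(\xi)\ge c_0$ places $z_k$ in a hyperbolic disk of fixed radius about $\xi$. Fix $A$ so large that the two disks about $x$ and $x'$ are disjoint. Since $|1-\bar z_kx|\le2|1-\bar z_kx'|$, we also have $\lambda_k(x)\ge\lambda_k(x')/(4A)$.

If all $\lambda_k(x)$ are less than $c_0$, then by (6.2) the zeros can be divided into two groups, each with $\sum\lambda_k(x)\ge c_0$. Otherwise let one zero with $\lambda_k(x)\ge c_0$ form the first group. The remaining zeros satisfy $\sum\lambda_k(x')\ge3c_0$, and hence $\sum\lambda_k(x)\ge c_1:=3c_0/(4A)$. In both cases
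$$\Theta=\Psi_1\Psi_2,\qquad|\Psi_1(x)|^2\le e^{-c_1},\qquad|\Psi_2(x)|^2\le e^{-c_1}.$$

3\. Let $k_j:=(1-\overline{\Psi_j(x)}\Psi_j)/(1-xz)\in\mathcal K_{\Psi_j}$ for $j=1,2$, and put
$$v(t):=y^2\sin t\,\big|k_1(e^{it})k_2(e^{it})\big|^2,\qquad W(t):=\frac{y^2|\sin t|}{|1-xe^{it}|^4}.$$
We have $k_1k_2=p/Q_N$ with $\deg p\le N-2$. By (2.2), $v\in V_N$, and so $\int_{\mathbb T}hv=0$.

By step 2, $c_2W\le|v|\le16W$ with an absolute constant $c_2>0$. Further, $\int_{\mathbb T}W\le C$, and $W\to0$ uniformly on $\delta\le|t|\le\pi$. On $[-\delta,\delta]$ the function $v$ has the sign of $t$, and (6.1) gives $h\operatorname{sgn}t\ge-2\kappa$. Thus $|hv|\le hv+4\kappa|v|$ there. Integrating and using the orthogonality, we find
$$\int_{-\delta}^\delta|h|W\le C\kappa+o(1).\tag{6.3}$$

On the set $\sqrt\kappa\,y\le|t|\le y/\sqrt\kappa$, which lies in $[-\delta,\delta]$ for large $n$, we have $\mathcal P_x\le CW/\sqrt\kappa$. Its complement has Poisson measure at most $C\sqrt\kappa$. Since $|h|\le4$ on $[-\delta,\delta]$, inequality (6.3) yields
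$$\tfrac14=\|h\|_{(x)}^2\le C\sqrt\kappa+o(1)$$
with an absolute constant $C$. This is impossible if $\kappa<(4C)^{-2}$. $\square$

## 7 Conclusion

Adapting the zeros of a Takenaka-Malmquist system improves more than the $L^2$ rate. Every continuous function has a uniformly convergent expansion with the accuracy of de la Vallée Poussin means, and every integrable function has an expansion that converges almost everywhere. The overshoot at a jump, on the other hand, is forced by orthogonality.

Three questions remain open. The zeros in Theorem 4.3 depend on the order, and we do not know whether every $f$ in the disk algebra has one sequence of zeros with $\|f-f_N\|_\infty\le CR_{\lfloor cN\rfloor}(f)$ for all $N$. The proofs of Theorems 3.3 and 4.3 use compactness and the Borsuk-Ulam theorem, and they give no efficient algorithm for the zeros. Finally, our argument does not determine the best constant $\kappa$ in Theorem 6.1.
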